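\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fh}{\widehat f}
\newcommand{\ph}{\widehat p}

\title{A short proof of the uniform consistency and asymptotic normality of a kernel error density estimator in functional autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hilgert and Portier proved strong uniform consistency, with a rate, and a central limit theorem for a recursive kernel estimator of the noise density in a functional autoregressive model. We give a short proof of both theorems. The prediction errors are capped at one and summed by a telescoping inequality, so that neither ergodicity nor uniform convergence of the autoregression estimator is needed. The proof also removes the lower bound imposed on the tails of the density and gives faster rates.
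\end{abstract}

\noindent{\bf Key words:} error density, recursive kernel estimators, nonparametric autoregression, prediction error, martingales.

\section{Introduction}

The noise of a regression or time series model is not observed, so its density has to be estimated from residuals. For parametric autoregressions, the resulting kernel density estimator (KDE) was studied by Liebscher \cite{L} and Kato \cite{K}, among others. For nonparametric regression with independent data, Devroye et al.\ \cite{DFKK} and Gy\"orfi and Walk \cite{GW} obtained $L^1$ consistency whatever the density. For nonparametric autoregression, M\"uller et al.\ \cite{MSW} estimated the distribution function of the noise.

Hilgert and Portier \cite{HP} estimated the density itself in the model
\begin{equation}\label{model}
X_n=f(X_{n-1})+\eps_n\qquad(n\ge1),
\end{equation}
where $f:\Rd\to\Rd$ is unknown and the $\eps_n$ are i.i.d., centred, independent of $X_0$, with unknown density $p$. Their estimator is
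\begin{equation}\label{defp}
\ph_n(y)=\frac1n\sum_{i=1}^n i^{\alpha d}K\Bigl(i^\alpha\bigl(X_i-\fh_{i-1}(X_{i-1})-y\bigr)\Bigr),
\end{equation}
where $K$ is a kernel, $0<\alpha<1/d$, and $\fh_n$ is the recursive Nadaraya--Watson estimator \eqref{deff}. Their main results are its strong uniform consistency and its asymptotic normality (Theorems 4.1 and 4.3 of \cite{HP}).

The difficulty lies in the prediction errors $\pi_i=\fh_i(X_i)-f(X_i)$. In \cite{HP}, which contains the only earlier proof we know of, they are controlled through the uniform convergence of $\fh_n$ on growing balls. This calls for a uniform lower bound on the denominator of $\fh_n$, hence for a lower bound on the tails of $p$. It also relies on stability and ergodic theorems and on a uniform law of large numbers for martingales from Duflo \cite{D}, and on estimates from \cite{BP,PO}.

Two observations let us bypass all of this. First, $p$ is bounded, so only $\min(1,\|\pi_i\|)$ matters. Second, given the past, the density of $X_i$ at a point $x$ is nearly the expected increase of the denominator at $x$. The error at $x$ is therefore weighted by the increments of its own denominator, and increments divided by running totals add up to at most a logarithm. No lower bound is needed. Beyond elementary probability, we use only Doob's $L^2$ inequality and, for asymptotic normality, the martingale central limit theorem (CLT).

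Several ingredients are borrowed. The splitting of $\ph_n-p$ into a martingale and a remainder, and the covariance computation in the CLT, follow \cite{HP} and Bercu and Portier \cite{BP}. The logarithmic inequality is the scalar case of one used by Lai and Wei \cite[Lemma 2]{LW} for least squares. Bounds on time-averaged errors that assume nothing on the law of the design appear in Kulkarni and Posner \cite{KP}. Lemma \ref{lem} combines the usual Bernstein computation with the device of bounding a supremum by an integral, in the spirit of Garsia et al.\ \cite{GRR}.

Section 2 lists the assumptions. Section 3 states the bound on the prediction errors. Section 4 states the results on $\ph_n$ and deduces those of \cite{HP} from them. The appendices contain the proofs.

\section{Model assumptions and properties}

The following assumptions are in force throughout. Each is implied by the assumption with the same label in \cite{HP}.

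\medskip
\noindent{\sc Assumption [A1].} {\it $\|f(x)\|\le r_f\|x\|+C_f$ for all $x$, with $0\le r_f<1$.}

\noindent{\sc Assumption [A2].} {\it $\E\|X_0\|^m+\E\|\eps_1\|^m<\infty$ for some $m\ge2$.}

\noindent{\sc Assumption [A3].} {\it $f$ is Lipschitz.}

\noindent{\sc Assumption [A4].} {\it $p$ is bounded and Lipschitz.}

\noindent{\sc Assumption [A5].} {\it $K$ is a compactly supported Lipschitz probability density.}
\medskip

We write $\F_i=\sigma(X_0,\eps_1,\dots,\eps_i)$ and $\E_i=\E[\,\cdot\mid\F_i]$. The letter $C$ denotes deterministic constants that do not depend on the time indices or on the points $x,y$.

We need two properties of the model. By [A1] and Minkowski's inequality, $\|X_n\|_{L^m}\le r_f\|X_{n-1}\|_{L^m}+C$, so that
\begin{equation}\label{moment}
\sup_n\E\|X_n\|^m<\infty .
\end{equation}
Next, let $L$ be $K$ or $K^2$, let $t>0$, and let $U$ be an $\F_{i-1}$-measurable random vector. A change of variables gives
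\begin{equation}\label{smooth}
\E_{i-1}\bigl[t^dL\bigl(t(\eps_i-U)\bigr)\bigr]=\int L(u)\,p(U+u/t)\,du .
\end{equation}
By [A4] and [A5], this quantity lies in $[0,C]$ and differs from $p(U)\int L$ by at most $C/t$.

\section{Average prediction error of the kernel estimator $\fh_n$}

Fix $0<\beta<1/d$. Put $W_j(x)=j^{\beta d}K\bigl(j^\beta(X_j-x)\bigr)$ and $H_i(x)=\sum_{j=1}^iW_j(x)$. The estimator of $f$ is
\begin{equation}\label{deff}
\fh_i(x)=\frac1{H_{i-1}(x)}\sum_{j=1}^{i-1}W_j(x)X_{j+1},
\end{equation}
with $\fh_i(x)=0$ if $i\le1$ or $H_{i-1}(x)=0$. Define the capped prediction errors and their sum by
\[
\ell_i=\min(1,\|\pi_i\|),\qquad S_n=\sum_{i=0}^n\ell_i ,
\]
and set
\begin{equation}\label{theta}
\kappa=\min\Bigl(\beta,\frac{1-\beta d}2\Bigr),\qquad\theta=\frac{m\kappa}{m+d}.
\end{equation}
Note that $0<\theta<\kappa\le1/(d+2)$, and that $\kappa=\beta$ when $\beta\le1/(d+2)$.

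\begin{theorem}\label{pred}
For $n\ge2$, $\E S_n\le Cn^{1-\theta}\log n$. Consequently, $S_n=o(n^{1-\rho})$ a.s.\ for every $\rho<\theta$.
\end{theorem}

This is proved in Appendix B.

\section{Asymptotic properties of the KDE $\ph_n$}

Theorems \ref{cons} and \ref{clt} below are proved in Appendix C. Their corollaries are the two main theorems of \cite{HP}, with some hypotheses dropped.

\subsection{Strong consistency}

\begin{theorem}\label{cons}
Under {\rm[A1]--[A5]}, for all $\alpha,\beta\in\,]0,1/d[$ and every $\rho<\theta$,
\[
\sup_{y\in\Rd}|\ph_n(y)-p(y)|=O\Biggl(\sqrt{\frac{\log n}{n^{1-\alpha d}}}\Biggr)+O(n^{-\alpha})+o(n^{-\rho})\quad\text{a.s.}
\]
In particular, $\ph_n$ converges to $p$ uniformly on $\Rd$, almost surely.
\end{theorem}

The statements of \cite{HP} involve a constant $R>0$, a sequence $(v_n)$, and
\[
m_n=\inf\{p(z):\|z\|\le v_n+R\}.
\]
They cover a polynomial case and an exponential case.
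\begin{itemize}
\item[(P)] $v_n=An^\eta$ with $A>0$ and $\eta>1/m^2$. Here $w_n=n^{-m\eta+1/m}$ if $\eta\le1/m$, and $w_n=n^{-(m-1)\eta}$ otherwise.
\item[(E)] $\E e^{\mu\|X_0\|}+\E e^{\mu\|\eps_1\|}<\infty$ for some $\mu>0$ (assumption [A2bis] of \cite{HP}), and $v_n=\eta\log n$ with $\eta>0$. Here $w_n=n^{-a\eta}\log n$ with $a<\mu$.
\end{itemize}

\begin{corollary}[{\cite[Theorem 4.1]{HP}}]\label{cor1}
In case {\rm(P)} or {\rm(E)}, suppose that $\beta<1/(2d+2)$ and $m_n^{-1}=o(n^\beta)$. Then, for every $\gamma>(1+\alpha d)/2$,
\[
\sup_{y\in\Rd}|\ph_n(y)-p(y)|=o(n^{\gamma-1})+O(n^{-\alpha})+O(n^{-\beta}/m_n)+O(w_n)\quad\text{a.s.}
\]
\end{corollary}

\begin{proof}
Here $\kappa=\beta$, and we only have to choose $\rho$ in Theorem \ref{cons}.

In case (P), the inequality $m_n\int_{\|z\|\le v_n}\|z\|^mdz\le\E\|\eps_1\|^m$ gives $m_n\le Cn^{-\eta(m+d)}$. So $m_n^{-1}=o(n^\beta)$ forces $\eta(m+d)<\beta$, that is,
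\begin{equation}\label{eta}
m\eta<\theta .
\end{equation}
Take $\rho=m\eta$, for which $n^{-\rho}\le w_n$.

In case (E), the shell $\{v_n\le\|z\|\le v_n+R\}$ contains a ball of radius $R/2$, so $m_n\le C\,\mathbb P(\|\eps_1\|\ge v_n)\le Cn^{-\mu\eta}$. Take $\rho=\beta-\mu\eta$, for which $n^{-\rho}\le Cn^{-\beta}/m_n$. This choice is allowed because [A2] holds for every $m$, and $\theta\to\beta$ as $m\to\infty$.
\end{proof}

\begin{example}
By \eqref{eta}, the hypotheses of Corollary \ref{cor1} in case (P) force $m>1/\beta>2d+2$. For $d=1$ they exclude Student noise with three or four degrees of freedom, which is treated in \cite[Remark 4.2]{HP} by modifying the estimator. Theorem \ref{cons} shows that $\ph_n$ itself is consistent for such noises.
\end{example}

\subsection{Central limit theorem}

\begin{theorem}\label{clt}
Assume {\rm[A1]--[A5]} and $(1-2\theta)/d<\alpha<1/d$. Let $Z_n(y)=\sqrt{n^{1-\alpha d}}\,\bigl(\ph_n(y)-p(y)\bigr)$. For distinct points $y_1,\dots,y_q$, the vector $(Z_n(y_1),\dots,Z_n(y_q))$ converges in law to a centred Gaussian vector with independent coordinates, of variances
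\[
\frac{\|K\|_2^2\,p(y_j)}{1+\alpha d},\qquad j=1,\dots,q.
\]
\end{theorem}

\begin{corollary}[{\cite[Theorem 4.3]{HP}}]
In case {\rm(P)} or {\rm(E)}, suppose that $\beta<1/(2d+2)$ and
\begin{equation}\label{condclt}
n^{(1-\alpha d-2\beta)/2}\,m_n^{-1}=o(1).
\end{equation}
In case {\rm(P)}, suppose also that $\alpha d>1-2(m\eta-1/m)$. Then the conclusion of Theorem \ref{clt} holds.
\end{corollary}

\begin{proof}
We must check that $(1-\alpha d)/2<\theta$. In case (P), \eqref{condclt} implies $m_n^{-1}=o(n^\beta)$, so \eqref{eta} holds and $(1-\alpha d)/2<m\eta<\theta$. In case (E), \eqref{condclt} and $m_n\le\|p\|_\infty$ give $(1-\alpha d)/2<\beta$, and we take $m$ large.
\end{proof}

\begin{example}
Suppose that $X_0$ and $\eps_1$ have moments of all orders, as with Gaussian or exponential tails, and take $\beta=1/(d+2)$. Then $\theta$ can be made arbitrarily close to $1/(d+2)$, and the CLT holds for every $\alpha\in\,]1/(d+2),1/d[$. This is the range given in \cite[Remark 4.4]{HP} for directly observed noise, so the loss of rate described there disappears.
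\end{example}

\section{Conclusion}

The KDE $\ph_n$ is strongly uniformly consistent for every centred, bounded, Lipschitz noise density with finite variance, and it is asymptotically normal for $\alpha$ close enough to $1/d$. The tails of $p$ enter the exponents only through the order $m$ of the available moments. The intermediate results of \cite{HP} on the uniform convergence of $\fh_n$ and on the uncapped prediction errors are neither used nor reproved here.

\appendix
\section*{Appendix A}
\refstepcounter{section}

This appendix bounds the martingale part of $\ph_n$. The $i$-th term of the sum in \eqref{defp} is
\[
k_i(y)=i^{\alpha d}K\bigl(i^\alpha(\eps_i-\pi_{i-1}-y)\bigr),
\]
where $\pi_{i-1}$ is $\F_{i-1}$-measurable. By \eqref{smooth}, for $r=1,2$,
\begin{equation}\label{kmom}
\E_{i-1}[k_i(y)^r]=i^{(r-1)\alpha d}\int K(u)^r\,p(y+\pi_{i-1}+i^{-\alpha}u)\,du .
\end{equation}
With this version of the conditional expectation, put $\xi_i(y)=k_i(y)-\E_{i-1}[k_i(y)]$ and $M_n(y)=\sum_{i=1}^n\xi_i(y)$.

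\begin{lemma}\label{lem}
Almost surely, $\sup_{y\in\Rd}|M_n(y)|=O\bigl(\sqrt{n^{1+\alpha d}\log n}\,\bigr)$.
\end{lemma}

\begin{proof}
Let $\lambda=(n^{-1-\alpha d}\log n)^{1/2}$. For $i\le n$, the function $\xi_i$ is bounded by $Cn^{\alpha d}$ and has Lipschitz constant at most $Cn^{\alpha d+\alpha}\le Cn^2$. So for all $n$ beyond a deterministic rank, $|\lambda\xi_i|\le1$ and $\lambda M_n$ is $n^3$-Lipschitz.

Let $\sigma_i(y)=\lambda^2\E_{i-1}[k_i(y)^2]$. By \eqref{kmom}, both $\sup_y\sigma_i(y)$ and $\int\sigma_i(y)\,dy$ are at most $b=c(\log n)/n$, where $c=\|K\|_2^2\max(1,\|p\|_\infty)$. Since $e^t\le1+t+t^2$ on $[-1,1]$, we have $\E_{i-1}e^{\pm\lambda\xi_i(y)}\le1+\sigma_i(y)$. With $\psi=\cosh-1\ge0$, this gives
\[
\E_{i-1}\psi(\lambda M_i(y))\le(1+b)\,\psi(\lambda M_{i-1}(y))+\sigma_i(y).
\]
Hence $u_i=\E\int\psi(\lambda M_i(y))\,dy$ satisfies $u_0=0$ and $1+u_i\le(1+b)(1+u_{i-1})$, so $u_n\le e^{nb}=n^c$. By Markov's inequality and the Borel--Cantelli lemma, almost surely,
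\[
\int\psi(\lambda M_n(y))\,dy\le n^{c+2}\quad\text{for all large }n .
\]
For such an $n$, suppose that $T=\lambda|M_n(y)|\ge1$ at some point $y$. Then $\lambda|M_n|\ge T-1$ on the ball of radius $n^{-3}$ around $y$, so $\psi(T-1)\le Cn^{3d+c+2}$ and $T\le C\log n$. Thus $\sup_y|M_n(y)|\le C(\log n)/\lambda$.
\end{proof}

\section*{Appendix B}
\refstepcounter{section}

We prove Theorem \ref{pred}. Fix $n\ge2$, and let $v=n^{\kappa/(m+d)}$ and $B=\{x:\|x\|\le v\}$.

The variable $X_i$ enters \eqref{deff} only as the last response. For $2\le i\le n$, replace it there by $x$:
\[
g_i(x)=\frac1{H_{i-1}(x)}\Bigl(\sum_{j=1}^{i-2}W_j(x)X_{j+1}+W_{i-1}(x)\,x\Bigr),
\]
with $g_i(x)=0$ if $H_{i-1}(x)=0$. Then $\phi_i(x)=\min(1,\|g_i(x)-f(x)\|)$ is a Borel function of $(x,X_1,\dots,X_{i-1})$, and $\ell_i=\phi_i(X_i)$.

\medskip\noindent
$\bullet$ {\it From the law of $X_i$ to the weight $W_i$.}
Given $\F_{i-1}$, the density of $X_i$ at $x$ is $p(x-f(X_{i-1}))$. By \eqref{smooth} with $U=x-f(X_{i-1})$ and $t=i^\beta$, it is at most $\E_{i-1}W_i(x)+Ci^{-\beta}$. Also $\mathbb P(X_i\notin B)\le Cv^{-m}$ by \eqref{moment}. As $\phi_i(x)$ is $\F_{i-1}$-measurable and lies in $[0,1]$, we get
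\begin{equation}\label{step1}
\E\ell_i\le\int_B\E[W_i(x)\phi_i(x)]\,dx+Cv^di^{-\beta}+Cv^{-m}.
\end{equation}

\noindent
$\bullet$ {\it Telescoping at a fixed point.}
Fix $x\in B$ and omit it from $W_j$, $H_j$, $g_i$ and $\phi_i$. We have
\[
H_{i-1}\bigl(g_i-f(x)\bigr)=\sum_{j=1}^{i-2}W_j\eps_{j+1}+\sum_{j=1}^{i-2}W_j\bigl(f(X_j)-f(x)\bigr)+W_{i-1}\bigl(x-f(x)\bigr),
\]
both sides being zero if $H_{i-1}=0$. By [A3] and [A5], $\|f(X_j)-f(x)\|\le Cj^{-\beta}$ whenever $W_j\ne0$. Moreover $\|x-f(x)\|\le Cv$, and $W_j\le Cn^{\beta d}$ for $j\le n$. Therefore
\[
(1+H_i)\,\phi_i\le1+W_i+H_{i-1}\|g_i-f(x)\|\le CD,
\]
where
\[
D=\max_{k\le n}\Bigl\|\sum_{j=1}^kW_j\eps_{j+1}\Bigr\|+\sum_{j=1}^nj^{-\beta}W_j+n^{\beta d}v
\]
does not depend on $i$. Since $W_i/(1+H_i)\le\log(1+H_i)-\log(1+H_{i-1})$ and $H_n\le Cn^2$, it follows that
\begin{equation}\label{step2}
\sum_{i=2}^nW_i\phi_i\le CD\sum_{i=2}^n\frac{W_i}{1+H_i}\le CD\log n .
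\end{equation}

\noindent
$\bullet$ {\it Taking expectations.}
By \eqref{smooth}, $\E W_j\le C$ and $\E W_j^2\le Cj^{\beta d}$. The sums $N_k=\sum_{j\le k}W_j\eps_{j+1}$ form a martingale, because $W_j$ is bounded and $\F_j$-measurable. Doob's inequality gives
\[
\E\max_{k\le n}\|N_k\|^2\le4\,\E\|N_n\|^2=4\,\E\|\eps_1\|^2\sum_{j=1}^n\E W_j^2\le Cn^{1+\beta d}.
\]
Using $v\le n^\kappa$ and the definition \eqref{theta} of $\kappa$, we obtain, uniformly in $x\in B$,
\begin{equation}\label{step3}
\E D\le C\bigl(n^{(1+\beta d)/2}+n^{1-\beta}+n^{\beta d+\kappa}\bigr)\le Cn^{1-\kappa}.
\end{equation}
Now sum \eqref{step1} over $2\le i\le n$ and apply \eqref{step2} and \eqref{step3}. Since $v^dn^{-\kappa}=v^{-m}=n^{-\theta}$,
\[
\E S_n\le2+Cv^dn^{1-\kappa}\log n+Cnv^{-m}\le Cn^{1-\theta}\log n .
\]
Finally, for $\rho<\theta$ the series $\sum_k2^{-k(1-\rho)}S_{2^k}$ has finite expectation, so its terms tend to zero a.s. As $(S_n)$ is nondecreasing, $S_n=o(n^{1-\rho})$ a.s. \qed

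\section*{Appendix C}
\refstepcounter{section}

By [A4], $|p(y+\pi_{i-1})-p(y)|\le C\ell_{i-1}$ for all $y$. So \eqref{kmom} gives, for $r=1,2$,
\begin{equation}\label{approx}
\Bigl|\,i^{-(r-1)\alpha d}\,\E_{i-1}[k_i(y)^r]-p(y)\int K^r\Bigr|\le C(i^{-\alpha}+\ell_{i-1}).
\end{equation}
Summing over $i$ with $r=1$, we get
\begin{equation}\label{decomp}
\sup_{y\in\Rd}\bigl|n\bigl(\ph_n(y)-p(y)\bigr)-M_n(y)\bigr|\le C(n^{1-\alpha}+S_n).
\end{equation}

\paragraph{Proof of Theorem \ref{cons}.}
Divide \eqref{decomp} by $n$, and apply Lemma \ref{lem} and Theorem \ref{pred}. \qed

\paragraph{Proof of Theorem \ref{clt}.}
We use the following case of the martingale CLT \cite[Corollary 3.1]{HH}. Let $(\zeta_{n,i})_{1\le i\le n}$ be martingale differences for $(\F_i)$, with $|\zeta_{n,i}|\le c_n$ for some deterministic $c_n\to0$. If $\sum_i\E_{i-1}\zeta_{n,i}^2$ converges in probability to a constant $\sigma^2\ge0$, then $\sum_i\zeta_{n,i}$ converges in law to $\mathcal N(0,\sigma^2)$.

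Let $\rho=(1-\alpha d)/2$ and $s_n=n^{1-\rho}=n^{(1+\alpha d)/2}$. By hypothesis $\rho<\theta$. Also $\alpha>(1-2\theta)/d>\theta$, because $\theta<1/(d+2)$. By Theorem \ref{pred}, the right side of \eqref{decomp} is therefore $o(s_n)$, and
\[
Z_n(y)=M_n(y)/s_n+o(1)\quad\text{a.s.}
\]
Since $0\le\E_{i-1}[k_i(y)]\le C$, inequality \eqref{approx} with $r=2$ gives
\[
\sum_{i=1}^n\E_{i-1}[\xi_i(y)^2]=\|K\|_2^2\,p(y)\sum_{i=1}^ni^{\alpha d}+O\bigl(n^{\alpha d}(n^{1-\alpha}+S_n)+n\bigr).
\]
Divided by $s_n^2$, this tends a.s.\ to $\|K\|_2^2\,p(y)/(1+\alpha d)$. If $y\ne y'$, then $k_i(y)k_i(y')=0$ as soon as $i^\alpha\|y-y'\|$ exceeds the diameter of the support of $K$. Hence
\[
\sum_{i=1}^n\E_{i-1}[\xi_i(y)\xi_i(y')]=O(n)=o(s_n^2).
\]
For real $t_1,\dots,t_q$, the variables $\zeta_{n,i}=s_n^{-1}\sum_jt_j\xi_i(y_j)$ are bounded by $Cn^{\alpha d}/s_n=Cn^{-\rho}\to0$. The martingale CLT thus applies with $\sigma^2=\|K\|_2^2\sum_jt_j^2p(y_j)/(1+\alpha d)$, and the Cram\'er--Wold device completes the proof. \qed

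\begin{thebibliography}{99}

\bibitem{BP} B. Bercu and B. Portier. Kernel density estimation and goodness-of-fit test in adaptive tracking. {\it SIAM J. Control Optim.} 47 (2008), 2440--2457.

\bibitem{DFKK} L. Devroye, T. Felber, M. Kohler and A. Krzy\.zak. $L_1$-consistent estimation of the density of residuals in random design regression models. {\it Statist. Probab. Lett.} 82 (2012), 173--179.

\bibitem{D} M. Duflo. {\it Random Iterative Models}. Springer, 1997.

\bibitem{GRR} A. M. Garsia, E. Rodemich and H. Rumsey. A real variable lemma and the continuity of paths of some Gaussian processes. {\it Indiana Univ. Math. J.} 20 (1970), 565--578.

\bibitem{GW} L. Gy\"orfi and H. Walk. Strongly consistent density estimation of regression residual. Oberwolfach Preprint 2012-07.

\bibitem{HH} P. Hall and C. C. Heyde. {\it Martingale Limit Theory and Its Application}. Academic Press, 1980.

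\bibitem{HP} N. Hilgert and B. Portier. Strong uniform consistency and asymptotic normality of a kernel based error density estimator in functional autoregressive models. {\it Stat. Inference Stoch. Process.} 15 (2012), 105--125. Statements are numbered here as in arXiv:0905.2327.

\bibitem{K} K. Kato. Estimation of the innovation density in nonlinear autoregressive models with applications. Hiroshima Statistical Research Group, Technical Report TR09-05, 2009.

\bibitem{KP} S. R. Kulkarni and S. E. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. {\it IEEE Trans. Inform. Theory} 41 (1995), 1028--1039.

\bibitem{LW} T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. {\it Ann. Statist.} 10 (1982), 154--166.

\bibitem{L} E. Liebscher. Estimating the density of the residuals in autoregressive models. {\it Stat. Inference Stoch. Process.} 2 (1999), 105--117.

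\bibitem{MSW} U. U. M\"uller, A. Schick and W. Wefelmeyer. Estimating the innovation distribution in nonparametric autoregression. {\it Probab. Theory Related Fields} 144 (2009), 53--77.

\bibitem{PO} B. Portier and A. Oulidi. Nonparametric estimation and adaptive control of functional autoregressive models. {\it SIAM J. Control Optim.} 39 (2000), 411--432.

\end{thebibliography}

\end{document}
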